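# Learnability of quantum generative models with concentrated loss functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbst, Brandić and Pérez-Salinas showed that common loss functions concentrate for quantum generative models with pseudo-independent output probabilities, and concluded that such models are untrainable on average. We construct examples showing that this obstruction cannot be extended from loss functions to all learning algorithms by matching moments. Fix $t$ and $\delta>0$. Any sufficiently accurate unitary $20t$-design of polynomial-size circuits can be perturbed, by at most $\delta$ in operator norm with overwhelming probability, into a $t$-design with exponentially small relative error. A classical algorithm recovers the perturbed circuit in polynomial time from noiseless computational-basis samples. For polynomially large $t$, the time is quasi-polynomial. If the moments to be matched are those of pseudo-independent exponential weights with a small constant atom at zero, the time is polynomial for every polynomial $t$. The models inherit any average-case hardness of sampling the original circuits, up to a loss of about $\delta$ in total variation. They are engineered, and give no algorithm for the unperturbed circuits.

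## I. Introduction

Random quantum circuits produce distributions that are believed to be hard to sample classically, which makes them candidates for generative modeling. Their output probabilities resemble independent exponential variables divided by their sum. Herbst, Brandić and Pérez-Salinas [1] call distributions of this form *pseudo-independent*. They prove that the squared distance and the maximum mean discrepancy (MMD) between two such distributions are exponentially small. They go on to argue that the corresponding models cannot be trained, and that a typical target cannot be learned from polynomially many samples.

The concentration proofs use second moments, whereas deep random circuits reproduce many more moments of the Haar measure. One could hope that enough moments rule out every efficient learner. Moments do rule out statistical-query learners [2]. The familiar exception for general learners is the Clifford group, a 3-design [3] whose outputs are learned by Gaussian elimination [4]. However, Clifford circuits are classically simulable and fail at the fourth moment.

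In this work, we show that no fixed number of moments suffices, even together with sampling hardness. Learnable designs of each fixed order lie arbitrarily close to deep random circuits. For a pseudo-independent law arbitrarily close to the exponential one, no polynomial number of moments suffices. The construction sets a small, algebraically chosen set of amplitudes to zero and adjusts the others to restore the moments. The location of the zeros encodes the circuit. Losses cannot see this set, but linear algebra on the whole dataset finds it.

The closest earlier result is due to Dujmovic, Haferkamp and Poremba [5]. They construct $t$-designs with additive error $O(t^2/2^n)$ that a quantum algorithm distinguishes from Haar unitaries in time $\mathrm{poly}(n,t)$, by learning a binary phase state. That state has uniform computational-basis statistics, and additive error of this size does not force Porter–Thomas moments. Our designs have relative error $2^{-nt}$, can be made exact, and reveal the whole circuit through their output distribution alone. Our running time for designs has a worse dependence on $t$.

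Other works combine sampling hardness with non-concentrating losses [6] or with efficient identification [7]. We obtain efficient identification in the regime of Ref. [1], where the losses do concentrate. To our knowledge, no design of order four or higher with exponentially small relative error was known to have efficiently learnable outputs.

Several ingredients are borrowed. Hung [8] uses quadrature rules to give one output probability of a design a discrete law; we apply them to all outputs at once, with efficient circuits. Completing a structured column to a design appears in Refs. [5, 8]. Recovering a polynomial seed by linear algebra appears in Refs. [5, 9]. Our learner combines linearization, as used by Arora and Ge [10], with the closure algorithm [11].

Section II fixes definitions. Section III states the results and gives the construction. Sections IV and V discuss verification and the consequences for quantum machine learning (QML), and Section VI concludes. Full proofs are in the appendices.

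## II. Background

### A. Generative models and pseudo-independence

Let $N=2^n$. An $n$-qubit unitary $U$ generates the distribution $p_U(x)=|\langle x|U|0\rangle|^2$. We write $u$ for the uniform distribution.

The pseudo-independent family of a nonnegative random variable $Y$ is $p(x)=Y_x/\sum_zY_z$, where the $Y_x$ are independent copies of $Y$ [1]. We put $p=u$ if they all vanish. Exponential $Y$ gives the output distribution of a Haar-random unitary. A circuit with a short description cannot contain $N$ independent continuous variables, so we use a finite-order version.

**Definition 1 (Pseudo-independence to order $t$).** A random distribution is *pseudo-independent to order $t$ with law $Y$* if every monomial of degree at most $t$ in its probabilities has expectation within $N^{-5t}$ of its value in the pseudo-independent family of $Y$.

### B. Designs and sampling hardness

**Definition 2 (Accurate design).** A random unitary is an *accurate $t$-design* if every monomial of degree at most $2t$ in its entries and their conjugates has expectation within $N^{-5t}$ of the Haar value. The design is *exact* if the expectations are equal.

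The moment operator of an accurate design is within $N^{-3t}$ of the Haar one in operator norm. This implies relative error at most $N^{-t}$ in the usual sense [12].

Local random circuits with $\mathrm{poly}(n,t)$ gates, each specified to polynomially many bits, are accurate $t$-designs [12]. Here a random root of unity is included as a global phase to cancel unbalanced monomials. The random circuit sampling conjecture asserts that no polynomial-time classical algorithm, given such a circuit, samples its output within some constant average total variation distance [13]. Our theorems do not assume this conjecture.

Throughout, $t\ge1$ and $0<\delta\le1$. The quantities $t$, $1/\delta$ and the length of all circuit descriptions are bounded by a fixed polynomial in $n$, and $n$ is sufficiently large. Implicit constants may depend on that polynomial.

## III. Learnable models with concentrated losses

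### A. Two families of models

**Definition 3 (Learnable perturbation).** A *$\delta$-perturbation* of a random circuit $W$ is a randomized polynomial-time classical procedure that maps the description of $W$ to a string $\theta$ specifying a unitary $U_\theta$. Except with probability $2^{-\Omega(n)}$, the following must hold:

1. $\|U_\theta-W\|\le\delta$.
2. From $\theta$, one can compute in time $\mathrm{poly}(n,\log(1/\varepsilon))$ a circuit with ancillas that implements $U_\theta$ to error $\varepsilon$.

The perturbation is *learnable in time $T$* if a classical algorithm, given independent samples from $p_{U_\theta}$, outputs $\theta$ in time $T$ with probability $1-2^{-\Omega(n)}$. The probability is over $\theta$, the samples and the algorithm's coins.

The first family stays within the framework of Ref. [1].

**Theorem 1 (Learnable pseudo-independent models).** Let the random circuit $W$ be an accurate $20t$-design. It has a $\delta$-perturbation that is learnable in time $n^{O(\log(2/\delta))}$ and whose output is pseudo-independent to order $t$. The law $Y$ is zero with some probability $\gamma\le\delta^2/8$ and exponential otherwise.

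For constant $\delta$, the time is polynomial even when $t$ is an arbitrary polynomial in $n$. The second family matches the Haar moments themselves, for the entire unitary.

**Theorem 2 (Learnable designs).** Let the random circuit $W$ be an accurate $20t$-design. It has a $\delta$-perturbation that is an accurate $t$-design and is learnable in time $n^{O(\log(2t/\delta))}$.

The learner does not rely on the residual error in the moments.

**Corollary 1 (Exact designs).** Apply Theorem 2 at order $4t$. Reweighting its ensemble by factors in $[1-N^{-5t},1+N^{-5t}]$ gives an exact $t$-design, on which the same learner succeeds with probability $1-2^{-\Omega(n)}$.

Such reweighting also appears in Ref. [14], and we give a short proof in Appendix E. We do not claim that the new weights can be sampled exactly in polynomial time.

**Corollary 2 (Sampling hardness).** In either theorem, suppose a polynomial-time classical algorithm, given $\theta$, samples $p_{U_\theta}$ within average total variation distance $\varepsilon$. Then such an algorithm exists for $W$, with error $\varepsilon+\delta+2^{-\Omega(n)}$.

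Indeed, given $W$ one draws $\theta$ and runs the sampler. The total variation distance between $p_{U_\theta}$ and $p_W$ is at most $\|U_\theta-W\|$.

### B. Construction

Let $K=40t$. Let $m$ be the least power of two with $m\ge K$, and $\gamma$ the largest power of two with $\gamma\le\delta^2/8$.

**Labels.** Lemma 1 provides two finitely supported laws, $\nu_+$ and $\nu_0$, that match the first $K$ moments of the exponential law of mean one. The law $\nu_+$ has no mass at zero, while $\nu_0$ has mass exactly $1/m$ there. Their other atoms lie in $[1/m,m^2]$.

Each bitstring receives a label $(a,b)$ with the law in Table I. There $\omega$ is an independent uniform $N$-th root of unity.

| | Theorem 1 | Theorem 2 |
|---|---|---|
| With probability $\gamma$ | $(0,0)$ | $(0,\sqrt Y\omega)$, $Y\sim\nu_0$ |
| Otherwise, with $Y\sim\nu_+$ | $\big(1,\sqrt{\gamma Y/(1-\gamma)}\,\omega\big)$ | $\big(\sqrt{1-\gamma},\sqrt{\gamma Y}\,\omega\big)$ |
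| $h=\Pr[(a,b)=(0,0)]$ | $\gamma$ | $\gamma/m$ |
| $c=\mathbb E\,a$ | $1-\gamma$ | $(1-\gamma)^{3/2}$ |

*Table I. The two label laws.*

In both cases $h=2^{-r}$ for an integer $r$, and $c\ge1-3\gamma/2>3/4$. Every nonzero label satisfies
$$\lambda:=\gamma/m\le|b|^2\le m^2. \tag{1}$$

Put $B=200nt$. In the law of a label conditioned on being nonzero, round the probabilities of the at most $2m$ values of $(a,|b|)$ to multiples of $2^{-B}$, keeping their sum equal to one. A nonzero label is then generated from $B+n$ uniform bits. The constant $c$ keeps its value from Table I.

**Seeds.** Identify bitstrings with the field $\mathbb F_N$. Draw a $K$-wise independent uniform function $s:\mathbb F_N\to\{0,1\}^{B+n}$ by concatenating uniformly random polynomials of degree less than $K$.

Independently draw a number $\rho\in[1/2,2]$ with $B$ binary digits. Its law approximates that of the norm of a vector with $N$ independent complex Gaussian entries of variance $1/N$ (Lemma 2). Encode $(W,\rho,s)$ as a message $M_1,\dots,M_\ell\in\mathbb F_N$ of fixed length $\ell=\mathrm{poly}(n)$.

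**Zeros.** Draw independent uniform polynomials $R_1,\dots,R_r$ over $\mathbb F_N$ of degree less than $K$. Using the field trace $\mathrm{Tr}:\mathbb F_N\to\mathbb F_2$, define
$$f_i(x)=\mathrm{Tr}\Big(R_i(x)+x^{K+2i-1}+\mathbf 1_{i=1}\sum_{j=1}^{\ell}M_jx^{K+2r+2j-1}\Big), \tag{2}$$
$$H=\{x:f_1(x)=\dots=f_r(x)=0\}.$$
Set $(a_x,b_x)=(0,0)$ for $x\in H$. For other $x$, generate a nonzero label from $s(x)$.

The parameter is $\theta=(f_1,\dots,f_r)$, written in the normal form of Appendix A. It determines the message and hence all the labels.

For each fixed message, the polynomials $R_i$ make the bits $f_i(x)$ at any $K$ distinct points independent and uniform. This gives the following property.

> **(I)** Conditionally on $(W,\rho)$, the labels at any $K$ distinct points are independent and have the rounded law of Table I.

**The unitary.** Write $g=W|0\rangle$ and set
$$\xi_x=\rho\,a_xg_x+\frac{b_x}{\sqrt N},\qquad \alpha=\|\xi\|^2,\qquad\beta=\langle g|\xi\rangle.$$
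Let $Q=I-|0\rangle\langle0|$. If $\beta\ne0$, define
$$U_\theta=WQ+\frac{\xi\langle0|}{\sqrt\alpha}-\Big(\frac{\beta}{|\beta|}\,g+\frac{\xi}{\sqrt\alpha}\Big)\frac{\xi^\dagger WQ}{\sqrt\alpha+|\beta|}. \tag{3}$$
If $\beta=0$, put $U_\theta=W$.

Up to a phase on the first column, Eq. (3) is $W$ followed by a plane rotation (Appendix C). Its first column is $\xi/\sqrt\alpha$, so no string in $H$ is ever sampled.

The proofs of both theorems have three parts. Appendix B compares the construction with a Gaussian model and establishes the moments. Appendix C proves closeness to $W$ and builds the circuit. Appendix D gives the learner, which first obtains an approximate membership test for $H$. It uses this test to generate its own samples from $H$, and then solves for the $f_i$.

### C. Loss functions

The concentration found in Ref. [1] holds for both families, and extends to losses that involve many samples.

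**Proposition 1 (Loss concentration).** Let $U$ come from either theorem, and let $k\le t/2$. Fix a function $v$ of $k$ bitstrings with $|v|\le1$, and put $\mathcal L(p)=\mathbb E_{x_1,\dots,x_k\sim p}\,v(x_1,\dots,x_k)$. Then
$$\mathbb E\big(\mathcal L(p_U)-\mathcal L(u)\big)^2=O(k^2/N).$$
For $t\ge2$, we also have $\mathbb E\sum_xp_U(x)^2=O(1/N)$.

The proof is in Appendix E. For $t\ge4$, the case $k=2$ covers the squared distance and the squared MMD with any bounded kernel, against any fixed target.

The proposition also limits adaptive training. Consider an algorithm that requests $q$ such expectations to tolerance $\tau$, and answer every request as if the target were $u$. By Markov's inequality and a union bound, all answers are valid for $p_U$ except with probability $O(qk^2/(N\tau^2))$. With polynomially many requests at inverse-polynomial tolerance, the algorithm therefore cannot distinguish the model from uniform noise.

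### D. The cost of matching Haar moments

The learner runs in time $n^{O(r)}$, where $2^{-r}$ is the density of the planted zeros. In Theorem 2 this density is $\Theta(\delta^2/t)$. For constant $\delta$, it is optimal up to a constant factor.

**Proposition 2 (Zeros of a design).** For every accurate $t$-design and every $x$,
$$\Pr[p_U(x)=0]\le\frac{1+o(1)}{\lfloor t/2\rfloor+1}.$$

This is the classical Christoffel-function bound at an endpoint (compare Ref. [8]), and we prove it in Appendix E. It shows that planting zeros with $r$ independent parities requires $r\ge\log_2t-O(1)$. It limits our method and is not a lower bound for all learners.

## IV. Verification

Ref. [1] connects untrainability with the cost of certifying a distribution against arbitrary alternatives. At small constant accuracy, this cost is exponential in the min-entropy [15].

Our models are subject to the same bound when $t\ge2$. Proposition 1 gives $\sum_xp_U(x)^2\le N^{-1/2}$ except with probability $O(N^{-1/2})$, so their min-entropy is at least $n/4$. Certification thus needs exponentially many samples, although the circuit can be identified exactly within the family. This illustrates, for designs of every fixed order, the distinction between learning and verification noted in Ref. [1].

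## V. Implications for QML

Suppose an argument for hardness of learning uses only that the model is a $t$-design, even an exact one. By Theorem 2 and Corollary 1, it cannot prove a time lower bound beyond $n^{O(\log 2t)}$ for learning from samples. Suppose instead that it uses only pseudo-independence to a given polynomial order, and applies to all laws of finite variance. By Theorem 1, it cannot prove any superpolynomial bound. Under the random circuit sampling conjecture, Corollary 2 shows that adding sampling hardness as a hypothesis changes neither conclusion.

The examples have clear limits. They place their parameters in their zeros deliberately, and we make no claim about learning ordinary random circuits. The learner is algebraic and does not perform gradient descent. It tolerates exponentially small implementation error, because it uses only $2^{O(\log^2n)}$ samples, but we prove no tolerance to constant noise.

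## VI. Conclusion

We constructed generative models close to deep random circuits that match prescribed moments and have exponentially concentrated losses. At every fixed order, they are nevertheless learned exactly in polynomial time from noiseless samples. The concentration results of Ref. [1] remain an obstacle to training by estimated losses, but hardness for general learners must come from structure beyond these moments.

Two questions remain open. One is whether some accurate $t$-design has outputs learnable in time $\mathrm{poly}(n,t)$. The other is whether learnability can survive a constant admixture of uniform noise.

## Appendix A: Preliminaries

**Lemma 1 (Quadrature laws).** There are laws $\nu_+$ and $\nu_0$, each with $m$ atoms, that match the moments of $e^{-y}dy$ on $[0,\infty)$ through degree $2m-2$. They satisfy $\nu_+(\{0\})=0$ and $\nu_0(\{0\})=1/m$, and their nonzero atoms lie in $[1/m,m^2]$. Atoms and weights are computable in time polynomial in $m$ and the number of digits.

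*Proof.* We use the Laguerre polynomials
$$L_j^{(a)}(y)=\sum_{i=0}^j\binom{j+a}{j-i}\frac{(-y)^i}{i!},\qquad L_j=L_j^{(0)}.$$
Let $\nu_+$ be the Gauss rule, supported on the zeros of $L_m$. Let $\nu_0$ be the Gauss–Radau rule, supported on $0$ and the zeros of $L_{m-1}^{(1)}$. Both have positive weights and are exact through degree $2m-2$ [16].

The zeros of $L_j^{(a)}$ are positive. From the coefficients, their sum is $j(j+a)$ and the sum of their reciprocals is $j/(a+1)$. This gives the stated interval.

The polynomial $L_{m-1}^{(1)}=\sum_{j<m}L_j$ has integral $1$ against $e^{-y}dy$. It equals $m$ at zero and vanishes at the other atoms of $\nu_0$. Hence $\nu_0(\{0\})=1/m$. The atoms are found by root isolation, and the weights by integrating the Lagrange polynomials. ∎

**Lemma 2 (Radius).** Let $\rho_*$ have density proportional to $\rho^{2N-1}e^{-N\rho^2}$ on $(0,\infty)$. One can sample in polynomial time a multiple $\rho\in[1/2,2]$ of $2^{-B}$ such that $|\mathbb E\rho^j-\mathbb E\rho_*^j|\le N^{-100t}$ for all $j\le K$.

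*Proof.* The log-density has its maximum at $1-O(1/N)$. Its second derivative is at most $-2N$ everywhere and at least $-10N$ on $[1/2,2]$. Restricting to $|\rho-1|\le B/\sqrt N$ therefore changes these moments by $e^{-\Omega(B^2)}$.

On this window, replacing the density by proportional weights on a grid of spacing $2^{-B}$ changes them by $O(2^KN2^{-B})$. Rejection sampling from the uniform law on the grid accepts with probability $\Omega(1/B)$. Polynomially many trials and digits make the remaining error smaller than $2^{-B}$. ∎

**Trace polynomials.** Put $d=K+2r+2\ell$ and
$$\mathcal V=\{x\mapsto\mathrm{Tr}\,P(x):P\in\mathbb F_N[x],\ \deg P\le d\}.$$
Since $\mathrm{Tr}(zx^{2e})=\mathrm{Tr}(\sqrt z\,x^e)$, every $f\in\mathcal V$ has a *normal form*
$$f(x)=z_0+\mathrm{Tr}\sum_{e\le d,\ e\text{ odd}}z_ex^e,\qquad z_0\in\mathbb F_2,\quad z_e\in\mathbb F_N.$$
Weil's bound [17] states that a polynomial $P$ of odd degree $e$ satisfies $|\sum_x(-1)^{\mathrm{Tr}P(x)}|\le(e-1)\sqrt N$. Thus, if some $z_e$ with $e\ge1$ is nonzero,
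$$\big|\mathbb E_{x\sim u}(-1)^{f(x)}\big|\le d/\sqrt N. \tag{4}$$
In particular the normal form is unique, and $D:=\dim_{\mathbb F_2}\mathcal V=1+nd/2=\mathrm{poly}(n)$.

In Eq. (2), the polynomial $R_i$ affects only exponents below $K$. Hence the coefficient of $x^{K+2j-1}$ in $f_i$ is $\mathbf 1_{i=j}$ for $j\le r$, and the message can be read from $f_1$. It follows that the $f_i$ are linearly independent, and that their span $\mathcal F$ contains no nonzero constant. It also follows that $\theta$ can be computed from any basis of $\mathcal F$ by linear algebra.

## Appendix B: Moments of the construction

We compare the construction with an *ideal model*, whose expectation we denote by $\mathbb E_*$. In it, $W$ is Haar random and $\rho=\rho_*$. The labels follow Table I with $Y$ exponential and $\omega$ uniform on the unit circle. All these variables are independent, and $\xi,\alpha,\beta,U$ are given by the same formulas. In both models, put
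$$\Delta=\sqrt{(\alpha-1)^2+|\beta-c|^2}.$$

**Lemma 3 (Ideal model).** With the labels of Theorem 1, the ideal $p_U$ follows the pseudo-independent family stated there, outside an event of probability $\gamma^N$. With the labels of Theorem 2, the ideal $U$ is Haar random. In both cases, $\mathbb E_*\Delta^q\le N^{-7t}$ for $q\in\{16t,18t\}$.

*Proof.* The variables $G_x=\sqrt N\rho g_x$ are independent standard complex Gaussians. Hence the variables $z_x=\sqrt N\xi_x=a_xG_x+b_x$ are independent. Almost surely, $\beta\neq0$ unless $\xi=0$.

For Theorem 1, $z_x$ is zero with probability $\gamma$. Otherwise it is complex Gaussian with variance $1/(1-\gamma)$. The first claim follows from $p_U(x)=|z_x|^2/\sum_y|z_y|^2$.

For Theorem 2, $z_x$ is standard complex Gaussian, so $U|0\rangle$ is uniform on the sphere. Let $V$ be a unitary fixing $|0\rangle$. Replacing $W$ by $WV$ leaves $g$ and $\xi$ unchanged, and replaces $U$ by $UV$ in Eq. (3). Thus $UV$ has the same law as $U$. Averaging over $V$ shows that $U$ is a uniformly random completion of its first column, and so is Haar random.

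For the last claim, note that $\alpha$, $\rho^2$ and $\rho\beta$ are the averages over $x$ of $|z_x|^2$, $|G_x|^2$ and $\overline{G_x}z_x$. These summands have means $1$, $1$ and $c$, and $L^q$ norms $O(q)$. By symmetrization and the Khintchine and Minkowski inequalities, each centered average has $L^q$ norm $O(q^{3/2}/\sqrt N)$ for $q\ge2$. Since $|\beta|\le\sqrt\alpha$,
$$|\beta-c|\le|\rho\beta-c|+|\rho^2-1|\sqrt\alpha.$$
Cauchy–Schwarz now gives $\|\Delta\|_q=O(q^2/\sqrt N)$. For $q\le18t$ this is at most $N^{-0.45}$, which proves the claim. ∎

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 4 (Polynomial expectations).** Let $P$ have degree at most $K$ in the entries of $W$, $\xi$ and their conjugates. Then $|\mathbb EP-\mathbb E_*P|\le\|P\|_1N^{-99t}$.

*Proof.* First consider a label moment $\mathbb E\,a^ib^j\bar b^{\,l}$ of degree at most $K$. It vanishes in both models unless $j=l$. For $j=l$, the two models agree before rounding, by Lemma 1. Rounding changes the moment by $O(m^{K+2}2^{-B})\le N^{-100t}$.

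It suffices to treat a monomial $P$. Substituting the definition of $\xi$ gives at most $2^K$ terms, with coefficients of modulus at most one. By property (I), the expectation of each term factors in both models. The factors are one moment of $W$, one moment of $\rho$, and at most $K$ single-label moments of total degree at most $K$.

Corresponding factors differ by at most $N^{-100t}$. For $W$ this is the hypothesis of an accurate $20t$-design, and for $\rho$ it is Lemma 2. In both models the moment of $W$ is bounded by $1$, that of $\rho$ by $2^K$, and a label moment of degree $j$ by $m^j$. Replacing the factors one at a time gives total error at most
$$2^K(K+2)(2m)^KN^{-100t}\le N^{-99t}.\qquad∎$$

The quantity $\Delta^2$ is a polynomial of degree four, with coefficient sum at most $2(N+1)^2$. So $\Delta^{16t}$ and $\Delta^{18t}$ have degree at most $36t$ and coefficient sum at most $N^{19t}$. In the actual construction, Lemmas 3 and 4 give
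$$\mathbb E\Delta^{16t}\le2N^{-7t},\qquad \mathbb E\Delta^{18t}\le2N^{-7t}. \tag{5}$$
By Markov's inequality,
$$\Pr[\Delta>N^{-1/4}]\le2N^{-3t},\qquad\Pr[\Delta>1/8]\le N^{-6t}. \tag{6}$$

**Lemma 5 (Moments of the unitary).** Let $\mu$ be a monomial of degree at most $2t$ in the entries of $U$ and their conjugates. Then $|\mathbb E\mu-\mathbb E_*\mu|\le N^{-6t}$.

*Proof.* We approximate $\mu$ by a polynomial to which Lemma 4 applies. For $\Delta\le1/8$, Eq. (3) reads
$$U=WQ+\kappa_1\,\xi\langle0|+\kappa_2\,g\xi^\dagger WQ+\kappa_3\,\xi\xi^\dagger WQ.$$
Here the following functions, with principal square roots, are evaluated at $\beta'=\bar\beta$:
$$\kappa_1=\frac1{\sqrt\alpha},\qquad
\kappa_2=\frac{-\sqrt\beta/\sqrt{\beta'}}{\sqrt\alpha+\sqrt\beta\sqrt{\beta'}},\qquad
\kappa_3=\frac{-1/\sqrt\alpha}{\sqrt\alpha+\sqrt\beta\sqrt{\beta'}}.$$
Since $c>3/4$, they are holomorphic in $(\alpha,\beta,\beta')$ and bounded by $2$ on the closed polydisc of radius $1/4$ about $(1,c,c)$. Their conjugates at $\beta'=\bar\beta$ are obtained by exchanging $\beta$ and $\beta'$.

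Expanding gives $\mu=\sum_jP_j\,\Gamma_j(\alpha,\beta,\bar\beta)$, with at most $16^t$ terms. Each $\Gamma_j$ is holomorphic and bounded by $4^t$ on the polydisc. Each $P_j$ is a polynomial in $W$, $\xi$ and their conjugates, with
$$\deg P_j\le6t,\qquad\|P_j\|_1\le N^{2t},\qquad|P_j|\le(1+\alpha)^{2t}\le(2+\Delta)^{2t}.$$
The last bound holds for every value of $\Delta$.

Let $k=16t$. Define the polynomial $T$ by replacing each $\Gamma_j$ with its Taylor expansion about $(1,c,c)$ through degree $k-1$. Then $\deg T\le38t$. Cauchy's estimates bound each Taylor coefficient of degree $i$ by $4^{t+i}$, so
$$\|T\|_1\le16^tN^{2t}\,4^tk^3\big(4(N+1)\big)^k\le N^{19t}.$$
Applied along a complex line, the same estimates bound the value of the homogeneous part of degree $i$ by $4^t(4\Delta)^i$.

If $\Delta\le1/8$, summing the tail gives
$$|\mu-T|\le2\cdot16^t\,9^t\,4^t(4\Delta)^k.$$
If $\Delta>1/8$, then $|\mu|\le1\le(8\Delta)^{18t}$, and
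$$|T|\le16^t(17\Delta)^{2t}\,4^t\,k\,(8\Delta)^k.$$
Hence, for an absolute constant $C$, we always have
$$|\mu-T|\le C^t(\Delta^{16t}+\Delta^{18t}).$$
Lemma 4 applied to $T$, together with Lemma 3 and Eq. (5), yields
$$|\mathbb E\mu-\mathbb E_*\mu|\le N^{-80t}+6C^tN^{-7t}\le N^{-6t}.\qquad∎$$

A monomial of degree $t$ in $p_U$ has degree $2t$ in the entries of $U$ and their conjugates. Lemmas 3 and 5 therefore prove the moment claims of Theorems 1 and 2.

## Appendix C: Closeness and implementation

**Unitarity.** Suppose $\beta\ne0$. Put $\psi=\xi/\sqrt\alpha$ and $g'=(\beta/|\beta|)g$. We can write
$$\psi=\cos\vartheta\,g'+\sin\vartheta\,e,\qquad\cos\vartheta=|\beta|/\sqrt\alpha,$$
with a unit vector $e\perp g$. Let $R$ be the rotation with $Rg'=\psi$ and $Re=-\sin\vartheta\,g'+\cos\vartheta\,e$, acting as the identity on the orthogonal complement of $g$ and $e$. For $w\perp g$,
$$Rw=w-\frac{(g'+\psi)\langle\psi|w\rangle}{1+\cos\vartheta},$$
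as one checks for $w=e$ and for $w\perp e$. Thus Eq. (3) equals $RW\,\mathrm{diag}(\beta/|\beta|,1,\dots,1)$, which is unitary.

**Closeness.** This factorization gives
$$\|U-W\|\le\sqrt{2-2\cos\vartheta}+\big|\beta/|\beta|-1\big|.$$
For $\Delta\le N^{-1/4}$, the right side is at most $\sqrt{3\gamma}+O(N^{-1/8})\le\delta$. Eq. (6) then proves item 1 of Definition 3.

**Implementation.** Consider the matrix
$$A=\xi\langle0|+(\alpha I-\xi\xi^\dagger)WQ.$$
It acts as $\sqrt\alpha\,U$ on $|0\rangle$, as $\alpha\cos\vartheta\,U$ on $W^\dagger e$, and as $\alpha U$ on the orthogonal complement of these two vectors. So $U$ is the unitary polar factor of $A$. For $\Delta\le1/8$, all singular values of $A$ are at least $1/2$.

A block encoding of $A$ with normalization $Z$ is a circuit whose block with all ancillas in $|0\rangle$ equals $A/Z$. Sums, products and adjoints of block-encoded matrices have efficient block encodings [18]. Controlled rotations encode $\mathrm{diag}(a)$ and $\mathrm{diag}(b)/m$, because the labels are efficiently computable from $\theta$. With $\mathsf H$ the Hadamard gate, we obtain an encoding of
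$$X:=\xi\langle0|=\big(\rho\,\mathrm{diag}(a)\,W+\mathrm{diag}(b)\,\mathsf H^{\otimes n}\big)|0\rangle\langle0|$$
with normalization $m+2$.

Now $XX^\dagger=\xi\xi^\dagger$ and $X^\dagger X=\alpha|0\rangle\langle0|$. Applying the encoding of $X^\dagger X$ to a fresh ancilla register encodes $\alpha I$. Hence $A$ has an encoding with normalization $O(m^2)$. This requires no knowledge of the values of $\alpha$ or $\beta$.

We use the singular vector transformation theorem [18]. If all singular values of an encoded block are at least $\sigma$, its polar factor can be implemented to error $\varepsilon$ with $O(\sigma^{-1}\log(1/\varepsilon))$ uses of the encoding and its inverse, and polynomially many other gates. Here $1/\sigma=O(m^2)$, and polynomially many digits suffice for all rotations. This proves item 2. By Eq. (6), the exceptional event has probability at most $N^{-6t}$, which is below the stated accuracy of the moments.

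## Appendix D: The learning algorithm

Let $\varphi(x)\in\mathbb F_2^D$ list the values at $x$ of a basis of $\mathcal V$, and put $\Phi(x)=\varphi(x)^{\otimes r}$. Set
$$J=2(D+n),\qquad J'=\frac{4J}{h},\qquad\tau=\frac1{40J'},\qquad\eta=\frac{\lambda\tau^3}{2},\qquad S=\Big\lceil\frac{8(D^r+n)}{\eta}\Big\rceil.$$

The algorithm has three steps.

1. Take samples $x_1,\dots,x_S$ from $p_U$. Use Gaussian elimination to obtain a membership test for
$$\widehat H=\{x:\Phi(x)\notin\mathrm{span}(\Phi(x_1),\dots,\Phi(x_S))\}.$$
2. Draw $J'$ uniform strings and keep those in $\widehat H$. Compute the subspace of functions in $\mathcal V$ that vanish on every kept string.
3. Run step 2 independently $n$ times. Take the most frequent subspace and read $\theta$ from it as in Appendix A.

The running time is polynomial in $n$, $D^r$ and $1/\lambda$, and hence is $n^{O(r)}$. We have $r=O(\log(2/\delta))$ in Theorem 1 and $r=O(\log(2t/\delta))$ in Theorem 2. It remains to prove correctness.

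**Lemma 6 (Locating the zeros).** With probability $1-2^{-\Omega(n)}$ over $\theta$ and the samples, $H\subseteq\widehat H$ and $u(\widehat H\setminus H)\le3\tau$.

*Proof.* We first show that few strings outside $H$ have very small probability. Let
$$E=\{x\notin H:N|\xi_x|^2\le\lambda\tau^2\}.$$
Condition on $W$, $\rho$ and a nonzero value of $(a_x,|b_x|)$. The phase of $b_x$ is then a uniform $N$-th root of unity. By Eq. (1), membership in $E$ confines this phase to a disc of radius at most $\tau$. Such a disc meets the unit circle in an arc of angle at most $\pi\tau$. Hence
$$\Pr[x\in E\mid W,\rho]\le\tau/2+1/N\le\tau.$$
By property (I), these events are pairwise independent given $(W,\rho)$. Chebyshev's inequality gives $u(E)\le2\tau$ except with probability at most $1/(N\tau)$.

Fix $\theta$ with $u(E)\le2\tau$ and $\Delta\le1/8$. By the above and Eq. (6), this excludes probability $2^{-\Omega(n)}$. Then $p_U(x)=|\xi_x|^2/\alpha$ vanishes on $H$, and
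$$p_U(x)\ge\frac{\lambda\tau^2}{2N}\qquad\text{for }x\notin H\cup E. \tag{7}$$

The indicator of $H$ is $\prod_{i=1}^r(1+f_i)$. Each factor lies in $\mathcal V$, so the indicator is a linear functional of $\Phi(x)$. It vanishes on all samples and equals one on $H$. Therefore $H\subseteq\widehat H$.

Reveal the samples one at a time. The set $\widehat H$ can only shrink. While it has $p_U$-mass greater than $\eta$, the next sample increases the dimension of the span with probability greater than $\eta$. The dimension is at most $D^r$, so a Chernoff bound gives
$$\Pr[p_U(\widehat H)>\eta]\le\Pr[\mathrm{Bin}(S,\eta)\le D^r]\le e^{-n}.$$
When $p_U(\widehat H)\le\eta$, Eq. (7) yields
$$u(\widehat H\setminus H)\le2\tau+\frac{2\eta}{\lambda\tau^2}=3\tau.\qquad∎$$

**Lemma 7 (Recovering the equations).** If the conclusion of Lemma 6 holds, step 2 returns $\mathcal F$ with probability at least $0.9$.

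*Proof.* For large $n$ we have $d/\sqrt N\le h/4$. Over the reals, $\mathbf 1_H=h\sum_{f'\in\mathcal F}(-1)^{f'}$. Eq. (4) therefore gives $u(H)\ge3h/4$.

Let $f\in\mathcal V\setminus\mathcal F$. For $f'\in\mathcal F$, the function $f+f'$ is either nonconstant or identically one. In both cases $\mathbb E_u(-1)^{f+f'}\le h/4$, so $\mathbb E_u[\mathbf 1_H(-1)^f]\le h/4$. The fraction of $H$ on which $f$ vanishes is thus at most
$$\frac12+\frac{h/4}{2\cdot3h/4}=\frac23.$$

Step 2 returns $\mathcal F$ unless one of three events occurs.

- Some draw lies in $\widehat H\setminus H$. This has probability at most $3\tau J'=3/40$.
- Fewer than $J$ draws lie in $H$. Their expected number is at least $3J$, so this has probability $e^{-\Omega(J)}$.
- Some $f\in\mathcal V\setminus\mathcal F$ vanishes on the first $J$ draws that lie in $H$. These draws are independent and uniform on $H$, so this has probability at most $2^D(2/3)^J\le2^{-n}$.

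The total is less than $0.1$. ∎

By a Chernoff bound, step 3 selects $\mathcal F$ except with probability $2^{-\Omega(n)}$. This completes the proofs of Theorems 1 and 2.

## Appendix E: Remaining proofs

**Proof of Corollary 1.** Let $\mathcal P$ be the space of functions on the unitary group given by polynomials of degree at most $2t$ in the entries and their conjugates. Its dimension is at most $(2N^2+1)^{2t}\le N^{5t}$.

By Schur orthogonality, $\mathcal P$ has a Haar-orthonormal basis $e_0=1,e_1,\dots$ of functions
$$\sqrt{d'}\,\langle v|U^{\otimes i}\otimes\overline U^{\otimes j}|v'\rangle,\qquad i+j\le2t.$$
Here $v,v'$ are unit vectors and $d'\le N^{2t}$ is the dimension of an irreducible component. Each basis function is bounded by $N^t$ and has coefficient sum at most $N^{3t}$.

Under an accurate $4t$-design, the Gram matrix $G_{ij}=\mathbb E\,\overline{e_i}e_j$ satisfies
$$\|G-I\|\le N^{5t}N^{6t}N^{-20t}=N^{-9t}.$$
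Put $w=\sum_j(G^{-1})_{j0}\,e_j$. Then $\mathbb E[w\,\overline{e_i}]=\mathbf 1_{i=0}$, and Cauchy–Schwarz gives
$$|w-1|\le2N^{-9t}N^{5t/2}N^t\le N^{-5t}.$$
Since $\mathcal P$ is closed under conjugation, $\mathbb E[(\mathrm{Re}\,w)P]$ equals the Haar expectation of every $P\in\mathcal P$. Reweighting by $\mathrm{Re}\,w$ therefore gives an exact $t$-design. It at most doubles every failure probability. ∎

**Proof of Proposition 1.** Consider first the pseudo-independent family of Theorem 1, or the Haar family for Theorem 2. Given a support of size $Z\ge1$, the distribution is uniform on the simplex, so $\mathbb E[\sum_xp(x)^2\mid Z]=2/(Z+1)$. Here $Z\sim\mathrm{Bin}(N,1-\gamma)$ or $Z=N$. Thus $\mathbb E\sum_xp(x)^2\le2/((1-\gamma)N)$.

These families are invariant under permutations of the bitstrings. The averaged law of $j$ samples is therefore uniform on distinct tuples when conditioned on having no collision. A collision has probability $O(j^2/N)$, so $\mathbb E\,p^{\otimes j}$ is within $O(j^2/N)$ of $u^{\otimes j}$ in total variation.

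For $j\le t$, passing to $p_U$ changes the averaged law by at most $N^jN^{-5t}$. The case $j=2$ gives the second claim. For the first, put $\tilde v=v-\mathcal L(u)$. The mean squared deviation is the expectation of $\tilde v\otimes\tilde v$ under $\mathbb E\,p_U^{\otimes2k}$. This function is bounded by $4$ and has mean zero under $u^{\otimes2k}$, so its expectation is $O(k^2/N)$. ∎

**Proof of Proposition 2.** Let $k=\lfloor t/2\rfloor$ and $P=(k+1)^{-1}\sum_{j\le k}L_j$. Then $P(0)=1$, and orthonormality gives $\int_0^\infty P(y)^2e^{-y}dy=1/(k+1)$.

For Haar-random $U$, the variable $Np_U(x)$ has density
$$(1-1/N)(1-y/N)^{N-2}\le e^{4/N}e^{-y}\qquad\text{on }[0,N].$$
As a polynomial in $p_U(x)$, the function $P(Np_U(x))^2$ has degree at most $t$ and coefficient sum at most $(N+1)^t$. For an accurate $t$-design, it follows that
$$\Pr[p_U(x)=0]\le\mathbb E\,P(Np_U(x))^2\le\frac{e^{4/N}}{k+1}+(N+1)^tN^{-5t}.\qquad∎$$
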